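# On a Sharp Threshold for Learning a Ranking from (Ranked) Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Reverse Major Index (RMJ) model of Feng and Tang, each participant reports the top $k$ of $m$ displayed items, and the central ranking can be learned as the number $T$ of participants grows. We determine how small $T$ can be when the number $n$ of items is large. Take long lists, random display sets, and a dispersion $q$ with $m\ln(1/q)$ of constant order. Then there is a sharp threshold at
$$(T-1)(\ln q)^2\sum_{h=1}^k(m-h)^2=2\pi^2n.$$
Below it, every estimator is asymptotically uncorrelated with the central ranking. Above it, the Bayes estimator is positively correlated with it. The lower bound rests on the exact entropy contraction constant of exponential noise on a circle, which we compute.

## 1 Introduction

How many participants must a platform survey before their ranked choices reveal anything about the population's consensus? For familiar ranking models, accuracy improves gradually with the amount of data. Under the Mallows model with $q=e^{-\beta/n}$, for instance, a single ranking is positively correlated with the central ranking for every $\beta>0$ [6].

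Feng and Tang [1] replace the Kendall distance in the Mallows model by RMJ. They obtain closed-form probabilities for top-$k$ lists from any display set, and an integer program for the maximum likelihood estimator (MLE). For single choices and fixed $n$, they prove that the MLE is consistent as $T\to\infty$. We ask how far learning guarantees for this model can be pushed toward small samples. The answer differs in kind from the Mallows case: up to an explicit sample size, no method beats a random guess.

**Summary of results and contributions.** Define
$$\Lambda_n=\frac{(T-1)(\ln q)^2}{2\pi^2n}\sum_{h=1}^k(m-h)^2, \tag{1}$$
and let $\Lambda$ be its limit in the regime of Section 2.

- *Lower bound.* If $\Lambda<1$, every estimator orders half of the pairs wrongly in the limit. The first choices of a new participant cannot be predicted better than by the uniform distribution (Theorem 1).
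- *Sharpness.* If $\Lambda>1$, the Bayes estimator has expected Kendall correlation bounded away from zero (Theorem 2).
- *A fixed panel.* Let $T\ge2$ be fixed and $q=e^{-\beta/n}$. If $(T-1)\beta^2<6\pi^2$, no survey of the $T$ participants helps, however adaptive. If $(T-1)\beta^2>6\pi^2$, their complete rankings do help (Corollary 1).

The main new tool is a sharp strong data processing inequality for wrapped exponential noise, valid at every noise level (Lemma 4).

**Related literature.** The guarantees we know for this model keep $n$ fixed. Besides [1], they concern active identification of the best item as the error probability tends to zero [2, 3]. To our knowledge, no threshold for partial recovery was known. The RMJ distribution itself appears as a geometric riffle shuffle in Stanley [4, eq. (2)].

The closest ranking result is by Kunisky, Spielman and Yu [5], who find the order of signal strength needed to partially recover a ranking planted in a tournament. There, any positive multiple of that order suffices. Their sharp constant concerns a spectral statistic, not all estimators.

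Our threshold is of Kesten–Stigum type [7]. Such thresholds need not be tight for models with many states [8], so tightness needs an argument specific to the noise. Circle-valued signals under dense Gaussian noise are studied in [13].

We borrow several methods. The reduction to a tree follows Mossel, Neeman and Sly [9], and the information recursion on the tree is that of Gu and Polyanskiy [10]. The amplification of weak side information follows Janson and Mossel [11], and selection on held-out data is used by Hopkins and Steurer [12]. Lemma 4 uses Rothaus's approach to logarithmic Sobolev inequalities through extremizers [14]. It also uses a known bound on Lotka–Volterra periods [15], for which we include a short proof.

## 2 Ranked Choices as a Random Walk on the Circle

**Preliminary.** The items are $[n]$, and the central ranking $\pi^*$ is uniformly random. (An undecorated $\pi$ is the usual constant.) We generate $\pi^*$ by sorting independent uniform *labels* $U_1,\dots,U_n\in[0,1)$, with smaller labels preferred.

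Participant $t\in[T]$ sees an independent uniform $m$-subset $S_t$ and reports a top-$k$ list. The lists are independent given $U$. The data $H_T$ consist of all display sets and lists. By [1, Theorem 4], $\Pr(x_1,\dots,x_k\mid S,U)$ equals $q^{D}$ times a constant depending only on $m,k,q$, where
$$D=\sum_{h=1}^{k-1}(m-h)\,\mathbb I\{U_{x_h}>U_{x_{h+1}}\}+\sum_{y\in S\setminus\{x_1,\dots,x_k\}}\mathbb I\{U_{x_k}>U_y\}. \tag{2}$$
We assess an estimate $\hat\pi$ by its Kendall correlation $\tau(\hat\pi,\pi^*)=1-2d_K(\hat\pi,\pi^*)/\binom n2$, where $d_K$ counts discordant pairs. Estimators may know $q$.

**The asymptotic regime.** Write $q=e^{-\alpha}$. The parameters $k\le m\le n$, $T\geq2$ and $\alpha$ may depend on $n$. We assume
$$k\to\infty,\qquad \alpha m\to\beta\in(0,\infty),\qquad \Lambda_n\to\Lambda\in(0,\infty). \tag{3}$$
The best displayed item is $q^{-(m-1)}\to e^\beta$ times as likely to be chosen first as the worst. So this is the scaling in which first choices are neither asymptotically uniform nor confined to a vanishing fraction of the display. The sum in (1) is of order $km^2$, so $Tk/n$ is bounded away from $0$ and $\infty$.

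**The random walk.** Regard labels as points of $\mathbb R/\mathbb Z$, and write $\{s\}$ for the fractional part of $s$. The wrapped exponential density is
$$p_b(s)=\frac{be^{-b\{s\}}}{1-e^{-b}},\qquad p_0\equiv1 .$$
It satisfies $|\ln p_b-\ln p_{b'}|\le|b-b'|$, and in particular $e^{-b}\le p_b\le e^b$. With $\mathsf e(s)=e^{2\pi \mathrm i s}$, put
$$b_h=\alpha(m-h),\qquad \theta(b)=\int p_b\,\mathsf e=\frac b{b-2\pi\mathrm i},\qquad \eta(b)=|\theta(b)|^2=\frac{b^2}{b^2+4\pi^2}.$$
We write $(m)_k=m(m-1)\cdots(m-k+1)$. The next identity is a continuous form of the cyclic sampling rule in [1, Lemma 2].

**Lemma 1 (Random walk representation).** *With the convention $U_{x_0}=0$,*
$$\Pr(x_1,\dots,x_k\mid S,U)\prod_{y\in S}p_\alpha(U_y)=\frac1{(m)_k}\prod_{h=0}^{k-1}p_{b_h}(U_{x_{h+1}}-U_{x_h})\prod_{y\in S\setminus\{x_1,\dots,x_k\}}p_\alpha(U_y-U_{x_k}).$$

**Discussion: why RMJ has a threshold.** Since $p_\alpha\to1$, the labels along a list behave like a random walk that winds around the circle and soon forgets its start. An item's position therefore says almost nothing about its rank. The information lies in which items are neighbors, and it is useful only if it propagates from list to list without dying out.

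## 3 Analysis of the Recovery Threshold

### 3.1 The $\Lambda<1$ case

**Theorem 1.** *Assume (3) with $\Lambda<1$, and fix $j\ge1$.*

*(a) The expected total variation distance between the posterior law of $(U_1,\dots,U_j)$ and the uniform law tends to $0$.*

*(b) Every estimator satisfies $\tau(\hat\pi,\pi^*)\to0$ in probability.*

*(c) Show a fresh uniform $m$-subset to a new participant. The expected total variation distance between the posterior predictive law of the first $j$ choices and the uniform law tends to $0$.*

For estimators that treat the items symmetrically, such as the MLE with random tie-breaking, part (b) holds for every fixed $\pi^*$.

**Proof outline and key intermediate results for Theorem 1.** We first compute the probability of seeing given items at given positions. Call $U$ *balanced* if its empirical distribution function is everywhere within $\varepsilon_n=\alpha+n^{-1/3}$ of the uniform one. This holds with probability $1-o(1)$. Call positions $h_1<\dots<h_s$ *spread* if $h_1\ge\sqrt k$, $h_s<k$, and every gap $h_{i+1}-h_i$ is either $1$ or at least $\sqrt k$.

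**Lemma 2 (Position probabilities).** *Fix $s$. For distinct items $y_1,\dots,y_s$, let $F(U)=\Pr(x_{h_i}=y_i\text{ for all }i\mid U)$, averaged over the display set. Then always $F(U)\le C_sn^{-s}$. Uniformly over spread positions and balanced $U$,*
$$F(U)=(1+o(1))\,n^{-s}\prod_{i:\,h_{i+1}=h_i+1}p_{b_{h_i}}(U_{y_{i+1}}-U_{y_i}).$$

Form a graph on the items. Whenever list $t$ has $x$ at position $h$ and $y$ at position $h+1$, draw an edge $x\to y$ with color $t$ and parameter $b_h$.

Locally, this graph resembles a random tree $\mathcal T$ built from *lines*, that is, two-sided infinite directed paths.

- For each color $t\in[T]$ independently, a line of color $t$ passes through the root with probability $k/n$. All its edges have parameter $b_h$, for one uniformly chosen $h\in[k]$.
- Every new vertex receives further lines by the same rule, using the $T-1$ colors other than that of the line that created it.
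- The root has a uniform label. Label increments along directed edges are independent, with density $p_b$ on an edge of parameter $b$.

**Lemma 3 (Local structure).** *Fix $r\geq1$. The model can be coupled with two independent copies of $\mathcal T$ so that the following holds with probability $1-o(1)$. The radius-$r$ balls around items $1$ and $2$ are disjoint, and they agree with those around the two roots as directed, colored, labeled graphs. Corresponding edge parameters differ by at most $r\alpha$. No item in these balls is first or last in a list.*

Lemmas 2 and 3 use only $k\to\infty$, $\alpha m=O(1)$ and $Tk=O(n)$.

The next lemma is what makes the lower bound exact. For a probability density $\nu$ on the circle, let $\operatorname{Ent}(\nu)=\int\nu\ln\nu$.

**Lemma 4 (Entropy contraction).** *For every $b\ge0$ and every probability density $\nu$ on $\mathbb R/\mathbb Z$,*
$$\operatorname{Ent}(p_b*\nu)\le\frac{b^2}{b^2+4\pi^2}\operatorname{Ent}(\nu).$$

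The densities $1+\epsilon\cos2\pi u$ with $\epsilon\to0$ show that the constant is best possible.

So information shrinks by a factor $\eta(b)$ on each edge. Summing over a line in both directions gives $2\sum_{d\ge1}\eta(b)^d=b^2/(2\pi^2)$. The expected total over the new lines at a non-root vertex is exactly $\Lambda_n$.

**Lemma 5 (Information decay).** *Let $I_r$ be the mutual information between the root label of $\mathcal T$ and the labels at distance $r$, conditional on the unlabeled tree and its parameters. If $\Lambda<1$, there is a constant $C$ such that $I_r\le C/r$ for all $r\geq1$ and all large $n$.*

### 3.2 The $\Lambda>1$ case

**Theorem 2.** *Assume (3) with $\Lambda>1$. The estimator that maximizes the posterior mean of $\tau$ satisfies $\liminf_n\mathbb E\,\tau(\hat\pi,\pi^*)>0$.*

**Proof outline and key intermediate results for Theorem 2.** Fix $\delta>0$ with $(1-\delta)\Lambda>1$, and call the first $k'=\lfloor(1-\delta)k\rfloor$ entries of a list its *prefix*. The prefixes generate candidate estimates of $(\mathsf e(U_x))_x$, and the remaining entries select among them.

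Let $N_t\subseteq[n]$ be the set of items missing from prefix $t$, so $|N_t|=n-k'\ge\delta n$. Let $\operatorname{saw}(s)=1-2\{s\}$ and let $\mathbb D$ be the closed complex unit disk. For $z\in\mathbb D^n$ define
$$\Phi_t(z)=\frac1{|N_t|^2}\sum_{x,y\in N_t}\operatorname{Im}(z_y\bar z_x)\operatorname{saw}(U_y-U_x),\qquad\Phi=\frac1T\sum_{t=1}^T\Phi_t .$$
This measures how well $z$ agrees with the true cyclic order.

**Lemma 6 (Few candidates).** *There is $c_0>0$ such that the following holds for every $c>0$. There is a set $\mathcal Z\subset\mathbb D^n$, determined by the prefixes, with $|\mathcal Z|\le e^{cn}$ and $\mathbb E\max_{z\in\mathcal Z}\Phi(z)\ge c_0-o(1)$.*

**Lemma 7 (Validation).** *For every $\zeta>0$ there are $c_1>0$ and a statistic $\Psi(z)$, computed from the lists, with the following property. With probability $1-o(1)$ over $U$ and the prefixes, every $z\in\mathbb D^n$ satisfies*
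$$\Pr\big(|\Psi(z)-\Phi(z)|>\zeta\ \big|\ U,\text{ prefixes}\big)\le2e^{-c_1n}.$$

The key point is that $c_0$ does not depend on $c$. The candidate set can therefore be made small enough to validate.

**Complete rankings and arbitrary surveys.** For $k=m=n$ and fixed $T$, (1) gives $\Lambda=(T-1)\beta^2/(6\pi^2)$. Every ranked choice is a function of the participant's complete ranking, so any survey can be simulated from the complete rankings. The two theorems thus give the following.

**Corollary 1.** *Fix $T\ge2$ and $\beta>0$, and let $q=e^{-\beta/n}$. If $\beta<\pi\sqrt{6/(T-1)}$, then $\tau(\hat\pi,\pi^*)\to0$ in probability for every estimator and every adaptive choice of display sets and list lengths. If $\beta>\pi\sqrt{6/(T-1)}$, complete rankings allow $\liminf_n\mathbb E\,\tau(\hat\pi,\pi^*)>0$.*

**Discussion: limitations.** The results are asymptotic and do not cover $\Lambda=1$ or bounded $k$. Theorem 2 is a statistical statement, and its proof does not give a polynomial-time algorithm.

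## 4 Numerical Illustration

The table evaluates the threshold of Corollary 1; it involves no simulation. The last row is the ratio between the first-choice probabilities of the best and worst items at the threshold.

| Participants $T$ | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| Critical $\beta$ | 7.70 | 5.44 | 3.85 | 2.57 | 1.10 |
| Ratio $e^\beta$ | 2198 | 231 | 47 | 13 | 3.0 |

Thus two complete rankings are asymptotically useless even when the best item is 2,000 times as likely to be chosen as the worst.

Formula (1) also gives the value of longer lists. For $k\ll m$, the critical number of participants is asymptotic to $2\pi^2n/(k\beta^2)$. For $k\sim sm$, the quantity $\Lambda_n$ is asymptotically a fraction $1-(1-s)^3$ of its value at $k=m$. The top half of a display therefore carries seven eighths of the signal.

## 5 Conclusions

We have located the exact sample size at which long ranked choices from the RMJ model begin to reveal the central ranking. The cyclic structure that makes the model tractable also hides that ranking from small samples. It remains open whether a polynomial-time method, or the MLE of [1], succeeds for every $\Lambda>1$.

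## References

[1] Y. Feng and Y. Tang. On a Mallows-type model for (ranked) choices. *NeurIPS*, 2022. arXiv:2207.01783.

[2] Y. Feng, R. Caldentey and C. T. Ryan. Robust learning of consumer preferences. *Operations Research* 70, 2022.

[3] J. Yang and Y. Feng. Nested elimination: a simple algorithm for best-item identification from choice-based feedback. *ICML*, 2023.

[4] R. P. Stanley. Generalized riffle shuffles and quasisymmetric functions. *Ann. Comb.* 5, 2001.

[5] D. Kunisky, D. A. Spielman and X. Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597.

[6] S. Starr. Thermodynamic limit for the Mallows model on $S_n$. *J. Math. Phys.* 50, 2009.

[7] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.

[8] A. Sly. Reconstruction for the Potts model. *Ann. Probab.* 39, 2011.

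[9] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

[10] Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. arXiv:2005.05444.

[11] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32, 2004.

[12] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[13] K. Y. Yang, T. L. H. Wee and Z. Fan. Asymptotic mutual information in quadratic estimation problems over compact groups. arXiv:2404.10169.

[14] O. S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Sturm–Liouville operators. *J. Funct. Anal.* 39, 1980.

[15] J. Waldvogel. The period in the Lotka–Volterra system is monotonic. *J. Math. Anal. Appl.* 114, 1986.

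---

# Supplemental Material

It suffices to prove each asymptotic claim along a further subsequence of an arbitrary subsequence. We therefore assume $k/n\to\kappa\in[0,1]$. If $\kappa>0$, then $T$ is bounded.

We will use one mixing fact. Since $p_b\ge e^{-b}$, convolution with $p_b$ multiplies the supremum norm of a mean-zero function by at most $1-e^{-b}$. Hence there is $\rho<1$ such that, uniformly,
$$\text{a convolution of $d$ densities $p_b$ with $b\le\alpha m$ equals }1+O(\rho^d). \tag{4}$$

## A The Lower Bound (Theorem 1)

### A.1 Proofs of Intermediate Results (Lemmas 1–5)

**Proof of Lemma 1.** Substitute $\mathbb I\{u>u'\}=\{u'-u\}-(u'-u)$ into (2). The linear terms telescope to $mU_{x_1}-\sum_{y\in S}U_y$. Therefore
$$D+\sum_{y\in S}U_y=\sum_{h=0}^{k-1}(m-h)\{U_{x_{h+1}}-U_{x_h}\}+\sum_{y\in S\setminus\{x_1,\dots,x_k\}}\{U_y-U_{x_k}\}.$$
Exponentiating proves the identity up to a constant. To find the constant, integrate over the labels in $S$ and sum over the $(m)_k$ lists. Both sides of the stated identity give $1$. $\square$

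**Proof of Lemma 2.** By symmetry among the other items, $F(U)$ depends only on the ranks of $y_1,\dots,y_s$ in $\pi^*$.

*Step 1: the upper bound.* The label of a listed item enters (2) through indicators of total weight at most $2m$. So changing the labels of $y_1,\dots,y_s$ changes $F$ by a factor of at most $e^{2s\alpha m}$. Such changes produce every possible vector of ranks. Hence the values of $F$ for the $(n)_s$ tuples of items lie within this factor of each other. They sum to $1$, so $F\le C_sn^{-s}$.

*Step 2: the other labels hardly matter.* Let the positions be spread, and let $U,U'$ be balanced and agree on $y_1,\dots,y_s$. The two ranks of each $y_i$ differ by at most $2\varepsilon_nn$. Move only the labels of the $y_i$ in $U$ to obtain $U''$, in which they have the same ranks as in $U'$. Then $F(U'')=F(U')$.

From $U$ to $U''$, the $y_i$ keep their mutual order. They change order only with items in a set $Z$ of size at most $2s\varepsilon_nn$. On the event defining $F$, each $y_i$ is listed and is not last. So (2) is unchanged unless an item of $Z$ is at a position adjacent to some $h_i$. By Step 1 with $s+1$ items, these exceptional lists have probability $O(|Z|n^{-s-1})$ under either labeling. Thus $F(U)-F(U')=o(n^{-s})$.

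*Step 3: averaging.* Keep the labels of the $y_i$, and draw all other labels of $U'$ independently from $p_\alpha$. Since $|p_\alpha-1|\le\alpha$, the vector $U'$ is balanced with probability $1-o(1)$. Steps 1 and 2 give $\mathbb EF(U')=F(U)+o(n^{-s})$.

On the other hand, Lemma 1 gives exactly
$$\mathbb EF(U')=\frac{\varphi(U_{y_1},\dots,U_{y_s})}{(n)_s\prod_ip_\alpha(U_{y_i})}.$$
Here $\varphi$ is the joint density, at times $h_1,\dots,h_s$, of the walk from $0$ with step densities $p_{b_0},p_{b_1},\dots$. By (4), the initial stretch and each long gap contribute a factor $1+o(1)$ to $\varphi$. The gaps of length one contribute the product in the statement. That product is bounded below, so the additive error is also a relative error. $\square$

**Proof of Lemma 3.** Let $B$ be the union of the two balls. Its *record* $\omega$ consists of $B$ together with the position, or absence, of each item of $B$ in each list. The *size* of the record is $|B|$ plus the number of occupied positions. Call a record *regular* if:

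- $B$ induces two disjoint trees containing items $1$ and $2$;
- the positions occupied by $B$ in each list are spread;
- when $\kappa=1$, no item of $B$ is absent from any list.

*Step 1: uniform lists.* Let $\mathbb Q$ be the law of $T$ independent uniformly random lists of length $k$. Explore the balls breadth first, starting from both roots. Whenever an item is found, reveal its position or absence in all remaining lists. An unrevealed position then always holds a new item.

While the explored part has bounded size, a new item takes each free position of each remaining list with probability $1/(n-O(1))$, independently across lists. This agrees with the rule for $\mathcal T$ up to total variation $O(Tk/n^2+1/n)=o(1)$.

The probability that the new item falls within $\sqrt k+2r+1$ of an end of a list, or of a position already revealed in that list, is $O(T\sqrt k/n)=o(1)$. When $\kappa=1$, the probability of an absence is also $o(1)$.

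The size of the corresponding exploration of $\mathcal T$ is bounded in probability, since $Tk/n=O(1)$. So under $\mathbb Q$, with probability $1-o(1)$, the record is regular and the unlabeled balls agree with those of two independent copies of $\mathcal T$. Parameters differ by at most $r\alpha$ because $b_h-b_{h+1}=\alpha$.

*Step 2: RMJ lists.* Fix $s$. We claim that, uniformly over balanced $U$ and possible regular records of size at most $s$,
$$\Pr(\omega\mid U)=(1+o(1))\,\mathbb Q(\omega)\prod_{x\to y}p_{b(x,y)}(U_y-U_x). \tag{5}$$
The product is over the edges of the record, and $b(x,y)$ is the edge parameter.

The record equals $\omega$ exactly when every list places the items of $B$ as prescribed. These $T$ events are independent given $U$. Consider a list that must contain $j$ items of $B$, and let $P$ be the product of $p$ over its edges in the record.

Apply inclusion–exclusion to the subset $J$ of the other $|B|-j$ items that appear in the list. For $J\neq\emptyset$, all but $O(k^{|J|-1/2})$ placements of $J$ keep the positions spread and create no new edge. By Lemma 2, the term for $J$ is $(1+o(1))(-k/n)^{|J|}n^{-j}P$. So this list contributes
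$$n^{-j}P\,\big[(1-k/n)^{|B|-j}+o(1)\big].$$
When $j=0$ the error is $o(k/n)$, since the term for $J=\emptyset$ is exactly $1$. The same formulas hold under $\mathbb Q$ with $P=1$.

The main term in brackets is bounded below, because either $\kappa<1$ or $j=|B|$. At most $s$ lists have $j>0$, and the errors from the other lists multiply to $(1+o(k/n))^T=1+o(1)$. This proves (5).

On a forest, the product in (5) is the density of labels with independent uniform roots and independent increments. Integrate out the labels outside $B$ and let $s$ grow slowly. The law of $(\omega,U_B)$ is then within $o(1)$ in total variation of a $\mathbb Q$-record labeled in this way. Finally, changing a bounded number of parameters by $r\alpha$ changes the label density by a factor $1+o(1)$. $\square$

**Proof of Lemma 4.** The case $b=0$ is trivial. Let $b>0$, write $p=p_b$, and fix $\vartheta\in(\eta(b),1)$. It suffices to show that
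$$\mathcal J(\nu)=\operatorname{Ent}(p*\nu)-\vartheta\operatorname{Ent}(\nu)$$
is never positive.

*Step 1: a smooth maximizer.* The first term lies in $[0,b]$, so a maximizing sequence has bounded entropy. It is therefore uniformly integrable and has a subsequence converging weakly in $L^1$. Along it, the convolutions with $p$ converge pointwise and boundedly. Entropy is weakly lower semicontinuous, so a maximizer $\nu$ exists.

Put $A=p*\nu$, $X=\ln A$ and $Y(u)=\int p(v-u)X(v)\,dv$. Every density $\mu$ satisfies
$$\operatorname{Ent}(p*\mu)\ge\int(p*\mu)X=\int\mu Y,$$
with equality at $\mu=\nu$. Hence $\nu$ also maximizes $\int\mu Y-\vartheta\operatorname{Ent}(\mu)$. The Gibbs variational principle gives $\vartheta\ln\nu=Y+\text{const}$.

On the circle, $p'=b(\delta_0-p)$ as distributions. Therefore
$$A'=b(\nu-A),\qquad Y'=b(Y-X).$$
Since $e^{-b}\le A\le e^b$, these relations show by bootstrapping that all the functions are smooth.

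*Step 2: a Lotka–Volterra system.* Let $f=\nu/A>0$ and $c=(1-\vartheta)/\vartheta$. Then $X'=b(f-1)$. Define $g$ by $(\ln f)'=bc(g-1)$. Since $(\ln f)'=Y'/\vartheta-X'$, we have
$$c(g-1)=(Y-X)/\vartheta-(f-1).$$
Differentiating gives
$$cg'=(\ln f)'+X'-X'/\vartheta-f'=(1-f)(\ln f)'-cX'=bc(1-f)g.$$
Thus $(f,g)$ is a $1$-periodic solution of
$$f'=bc\,f(g-1),\qquad g'=b\,g(1-f). \tag{6}$$
The function $g$ has mean $1$, and by (6) it has constant sign. So $g>0$.

*Step 3: nonconstant orbits are too slow.* Let $G(w)=w-1-\ln w\ge0$ and $\chi(w)=\operatorname{sgn}(w-1)\sqrt{2G(w)}$. The map $\chi$ is a smooth increasing bijection from $(0,\infty)$ to $\mathbb R$. Define a positive continuous function $\phi$ by $\phi(\chi(w))=\chi(w)/(w-1)$ and $\phi(0)=1$.

For $\xi>0$, let $w_\pm=\chi^{-1}(\pm\xi)$. Then
$$\xi^2=G(w_+)+G(w_-)=(w_+-1)(1-w_-)+G(w_+w_-)\ge(w_+-1)(1-w_-).$$
This says that $\phi(\xi)\phi(-\xi)\ge1$, and hence $\phi(\xi)+\phi(-\xi)\ge2$.

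In the coordinates $P=\chi(f)$ and $Q=\sqrt c\,\chi(g)$, system (6) reads
$$(P',Q')=\frac{b\sqrt c}{\phi(P)\phi(Q/\sqrt c)}\,(Q,-P).$$
A nonconstant solution therefore travels around a circle of some radius $R>0$. One revolution takes time
$$\frac1{b\sqrt c}\int_0^{2\pi}\phi(R\cos t)\,\phi(R\sin t/\sqrt c)\,dt\ \ge\ \frac{2\pi}{b\sqrt c}.$$
The inequality follows by adding the four quadrants and using $\phi(\xi)+\phi(-\xi)\ge2$ for each factor.

But $\vartheta>\eta(b)$ means $c<4\pi^2/b^2$, so a revolution takes time greater than $1$. The $1$-periodic solution must therefore be $f=g=1$. Then $X$ is constant, $\nu=A=1$, and $\max\mathcal J=0$. $\square$

**Proof of Lemma 5.** Fix the unlabeled tree. For a vertex $y$, let $L_y$ denote the depth-$r$ labels in its subtree. Given $U_x$, the subtrees of the children of $x$ are independent. So for $x$ at depth less than $r$,
$$I(U_x;L_x)\le\sum_{y\text{ child of }x}I(U_x;L_y).$$

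Let $b$ be the parameter of the edge joining $x$ and $y$. If $y$ has depth $r$, Parseval's identity gives
$$I(U_x;L_y)=\operatorname{Ent}(p_b)\le\int p_b^2-1=\sum_{\ell\ne0}\frac{b^2}{b^2+4\pi^2\ell^2}\le\frac{b^2}{12}\le C'\eta(b),$$
with a uniform constant $C'$ because $b\le\alpha m$.

Suppose $y$ has smaller depth. Since $U_x$ is uniform, $U_x-U_y$ is independent of $(U_y,L_y)$. Given $L_y$, the density of $U_x$ is thus the density of $U_y$ convolved with $p_b$ or its reflection. Lemma 4 gives $I(U_x;L_y)\le\eta(b)I(U_y;L_y)$.

By induction, $I_r\le C'W_r$. Here $W_r$ is the expected sum, over vertices at depth $r$, of the product of $\eta$ along the path from the root. Grouping vertices by the number of lines this path uses gives
$$\sum_{r\ge1}W_r=\frac T{T-1}\sum_{j\ge1}\Lambda_n^j\le\frac{2\Lambda_n}{1-\Lambda_n}.$$
By the Markov property, $I_r$ is nonincreasing in $r$. Hence $rI_r\le C'\sum_{r'}W_{r'}$, which is bounded. $\square$

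### A.2 Putting Things Together for Theorem 1

**Part (a).** Fix $r$, and let $B^\circ$ be the set of items at distance less than $r$ from item $1$. Let $K$ count the pairs $(y,t)$ with $y\in B^\circ\cap S_t$. We first show that $\alpha K\to0$ in probability.

Call $y$ *heavy* if $\alpha\,|\{t:y\in S_t\}|>k^{-1/2}$. The left side has mean $\alpha mT/n=O(1/k)$, so the expected fraction of heavy items is $o(1)$. Consider the items whose radius-$2r$ ball has at most $s$ vertices. Any one heavy item is within distance $r$ of at most $s$ of them. The items are exchangeable, and ball sizes are bounded in probability by Lemma 3. So with probability $1-o(1)$ the set $B^\circ$ has no heavy item, and then $\alpha K\le|B^\circ|k^{-1/2}$.

Now condition on $H_T$ and on all labels outside $B^\circ$. Suppose no item of $B^\circ$ is first or last in a list. By Lemma 1, the conditional density of the labels in $B^\circ$ is proportional to
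$$\prod_{x\to y\text{ meeting }B^\circ}p_{b(x,y)}(U_y-U_x)$$
times a function with values in $[e^{-2\alpha K},e^{2\alpha K}]$. That function collects the factors $p_\alpha^{\pm1}$.

Under the coupling of Lemma 3, the conditional law of $U_1$ is therefore close to the law of the root label of $\mathcal T$ given the labels at depth $r$. Their expected total variation distance is $o(1)$. By Lemma 5 and Pinsker's inequality, the expected distance of this conditional law from uniform is at most $\sqrt{C/(2r)}+o(1)$.

The event that $B^\circ$ avoids items $2,\dots,j$ is determined by $H_T$ and has probability $1-o(1)$. By convexity, the same bound holds for the law of $U_1$ given $(H_T,U_2,\dots,U_j)$. Let $n\to\infty$ and then $r\to\infty$. Applying this to one coordinate at a time proves (a).

**Part (b).** Let $s_{xy}=\operatorname{sgn}(U_y-U_x)$. Expand $\tau^2$ as an average over two pairs of items. The pairs are disjoint in all but an $O(1/n)$ fraction of the terms. Hence
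$$\mathbb E\,\tau^2\le\mathbb E\big|\mathbb E[s_{12}s_{34}\mid H_T]\big|+O(1/n),$$
which tends to $0$ by (a).

**Part (c).** By symmetry, it suffices to take $S=[m]$ and show that the predictive probability of the list $(1,\dots,j)$, multiplied by $(m)_j$, tends to $1$ in $L^1$.

Apply Lemma 1 with list length $j$. The ratio of the two products of $p_\alpha$ is bounded, and its logarithm is
$$-\alpha\sum_{y=j+1}^m\big(\{U_y-U_j\}-U_y\big)+o(1).$$
Given $U_j$, the summands are independent, bounded and centered, and $\alpha^2m\to0$. So the ratio tends to $1$ in $L^1$. The remaining factor is a bounded probability density in $(U_1,\dots,U_j)$. By (a), its posterior mean tends to $1$ in $L^1$. $\square$

## B Sharpness of the Lower Bound (Theorem 2)

We use two elementary facts about the sawtooth function:
$$\int_0^1\operatorname{saw}(s)\,\mathsf e(\ell s)\,ds=\frac{\mathrm i}{\pi\ell}\quad(\ell\in\mathbb Z\setminus\{0\}),\qquad\operatorname{sgn}(s)=\operatorname{saw}(s)+2s\quad(0<|s|<1). \tag{7}$$

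### B.1 Main Body of the Proof

It suffices to exhibit one randomized estimator with positive limiting correlation, since the Bayes estimator does at least as well.

*Step 1: selection.* Take $c_0$ from Lemma 6. Apply Lemma 7 with $\zeta=c_0/4$, and then Lemma 6 with $c=c_1/2$. Let $\hat z$ maximize $\Psi$ over $\mathcal Z$. By a union bound, $|\Psi-\Phi|\le\zeta$ on all of $\mathcal Z$ with probability $1-o(1)$. Since $|\Phi|\le1$, we get $\mathbb E\Phi(\hat z)\ge c_0/2-o(1)$.

*Step 2: centering.* Choose $t\in[T]$ uniformly. Put $v_x=\hat z_x\mathbb I\{x\in N_t\}$ and $w_x=\frac14\big(v_x-\frac1n\sum_yv_y\big)$. Then $|w_x|\le\frac12$ and $\sum_xw_x=0$. For balanced $U$,
$$\begin{aligned}\sum_{x,y}\operatorname{Im}(w_y\bar w_x)\operatorname{sgn}(U_y-U_x)&=\sum_{x,y}\operatorname{Im}(w_y\bar w_x)\operatorname{saw}(U_y-U_x)\\&=\tfrac1{16}(n-k')^2\,\Phi_t(\hat z)+o(n^2).\end{aligned}$$
The first equality uses (7) and $\sum_x w_x=0$. The second holds because all row and column sums of the matrix $\operatorname{saw}(U_y-U_x)$ are $o(n)$.

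*Step 3: rounding.* Draw independent points $V_x$ on the circle with densities $1+2\operatorname{Re}(\bar w_x\mathsf e(u))$. Then $\mathbb E\,\mathsf e(V_x)=w_x$, and all higher Fourier coefficients vanish. Add one common uniform shift modulo $1$, and let $\hat\pi$ sort the shifted points.

By (7), averaging over the shift turns the sign of the difference of two points into $\operatorname{saw}(V_y-V_x)$. Again by (7), this has mean $\frac2\pi\operatorname{Im}(w_y\bar w_x)$. Therefore
$$\mathbb E\,\tau(\hat\pi,\pi^*)=\frac{(1-k'/n)^2}{8\pi}\,\mathbb E\Phi(\hat z)+o(1)\ge\frac{\delta^2c_0}{16\pi}-o(1).\qquad\square$$

### B.2 Proofs of Auxiliary Results (Lemmas 6 and 7)

**Proof of Lemma 6.** In this proof the graph and the tree $\mathcal T$ are built from the prefixes, with $k'$ in place of $k$. The terms in (1) decrease with $h$, so the first $k'$ terms make up at least a fraction $k'/k$ of the sum. Also, $\eta(b_h)$ is bounded away from $1$. Hence there are an integer $R$ and a constant $\lambda_0>1$ such that, for large $n$,
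$$\lambda:=\frac{T-1}n\sum_{h=1}^{k'}2\sum_{d=1}^R\eta(b_h)^d\ \ge\ \lambda_0 .$$

*Step 1: an estimator that uses hints.* Let $a\in(0,1)$ be small. Given $U$, draw hints $\xi_x$ independently of each other and of the data. A hint is $0$ with probability $1-a$. Otherwise it is $(\pm1\pm\mathrm i)/a$, where the two signs have means $\cos2\pi U_x$ and $\sin2\pi U_x$. Thus $\mathbb E[\xi_x\mid U]=\mathsf e(U_x)$ and $\mathbb E|\xi_x|^2=2/a$.

A *run* consists of between $1$ and $R$ steps in one direction along one color. The weight $\theta_\Gamma$ of a walk $\Gamma$ is the product of $\theta(b)$ over its forward steps and $\overline{\theta(b)}$ over its backward steps. Define
$$Z_x=\lambda^{-g}\sum_\Gamma\overline{\theta_\Gamma}\;\xi_{\mathrm{end}(\Gamma)},$$
where $\Gamma$ ranges over walks from $x$ made of $g$ runs, with consecutive runs of different colors.

*Step 2: moments on the tree.* Consider $\mathcal T$ with one color forbidden at the root $o$. Every vertex then receives new lines from $T-1$ colors, and
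$$Z_o^{(g)}=\lambda^{-1}\sum_y\overline{\theta_{oy}}\,Z_y^{(g-1)}.$$
Here $y$ ranges over the endpoints of runs from $o$, $\theta_{oy}$ is the weight of the run, and $Z_y^{(g-1)}$ uses only walks starting on the new lines at $y$.

Given the lines at $o$, we have $\mathbb E[\mathsf e(U_y)\mid U_o]=\theta_{oy}\mathsf e(U_o)$. Also $\mathbb E\sum_y|\theta_{oy}|^2=\lambda$. Induction gives $\mathbb E[Z_o^{(g)}\mid U_o]=\mathsf e(U_o)$.

Given the lines at $o$ and the labels on them, the $Z_y^{(g-1)}$ are independent with means $\mathsf e(U_y)$. Each $U_y$ is uniform given the lines. Splitting the second moment into conditional mean and variance gives
$$\mathbb E|Z_o^{(g)}|^2\le\mathbb E\big[(\text{number of runs from }o)^2\big]+\lambda^{-1}\mathbb E|Z_o^{(g-1)}|^2 .$$
The number of runs is $2R$ times a binomial variable of bounded mean, so the first term is at most a constant $C_0$. Hence
$$\mathbb E|Z_o^{(g)}|^2\le\frac{C_0}{1-1/\lambda_0}+\frac{2}{a\lambda_0^{g}}.$$
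Choose $g=g(a)$ so that the last term is at most $1$. The second moment is then at most a constant $C_1$ that does not depend on $a$.

*Step 3: truncation.* Put $M=4\pi C_1^{3/2}$ and $z_x^*=Z_x/\max(M,|Z_x|)\in\mathbb D$. On the tree, $\mathbb E|Mz^*_o-Z_o|\le C_1/M$.

For two independent trees with roots $o$ and $o'$, Step 2 and (7) give
$$\mathbb E\big[\operatorname{Im}(Z_{o'}\bar Z_o)\operatorname{saw}(U_{o'}-U_o)\big]=1/\pi .$$
Replacing $Z$ by $Mz^*$ changes this by at most $2C_1^{3/2}/M=1/(2\pi)$. So the same expectation for $z^*$ is at least $c_0:=1/(2\pi M^2)$, which does not depend on $a$.

In the actual model, symmetry gives
$$\mathbb E\Phi(z^*)=\mathbb E\big[\operatorname{Im}(z_2^*\overline{z_1^*})\operatorname{saw}(U_2-U_1)\ \big|\ 1,2\in N_1\big]+o(1).$$
The conditioning event has probability at least $\delta^2-o(1)$. On the trees, it forbids color $1$ at both roots. The integrand is bounded, depends only on the balls of radius $gR$ and their hints, and is continuous in the edge parameters. Lemma 3 therefore yields $\mathbb E\Phi(z^*)\ge c_0-o(1)$.

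*Step 4: removing the hints.* Let $\mathcal Z$ consist of the vectors $z^*$ computed from every possible hint vector with at most $2an$ nonzero entries. This set depends only on the prefixes. It contains the vector computed from the true hints with probability $1-o(1)$. Its size is at most $\sum_{j\le2an}\binom nj4^j$, which is at most $e^{cn}$ for small enough $a$. $\square$

**Proof of Lemma 7.** The *discrepancy* of a set of items is the supremum distance between the empirical distribution function of its labels and the uniform one.

*Step 1: the good event.* With probability $1-o(1)$, all the sets $N_t$ have discrepancy $o(1)$. If $\kappa=0$, this holds whenever $U$ is balanced. If $\kappa>0$, then $T$ is bounded, and it suffices to treat one $t$. For an interval $J$, Lemma 3 applied to the prefixes shows that the variables $\mathbb I\{x\in N_t,\,U_x\in J\}$ have means $(1-k'/n)|J|+o(1)$ and covariances $o(1)$. Chebyshev's inequality on a fine grid of intervals gives the claim.

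From now on, fix labels and prefixes in this event. Put $b=b_{k'}\in[\delta\alpha m,\alpha m]$ and $p=p_b$. Implied constants may depend on $\beta$ and $\delta$.

*Step 2: the next item.* Let $\gamma<\delta/2$ be small and $k'\le h\le k'+\gamma k$. Condition on the first $h$ entries of list $t$, but not on its display set. The set $N'$ of items not yet listed omits a fraction $O(\gamma)$ of $N_t$. So it has discrepancy $O(\gamma)+o(1)$.

Apply (2) with list length $h+1$ and sum over display sets. The probability that $x_{h+1}=y$, for $y\in N'$, is proportional to
$$\exp\big(-b_h\mathbb I\{U_{x_h}>U_y\}\big)\;\mathbb E\,e^{-\alpha K_y}.$$
Here $K_y$ counts the labels below $U_y$ in a uniform $(m-h-1)$-subset of $N'\setminus\{y\}$.

The variable $\alpha K_y$ is bounded. It has mean $b_hU_y+O(\gamma)+o(1)$ and variance at most $\alpha^2m=o(1)$. Moreover, $\mathbb I\{u>u'\}+u'=\{u'-u\}+u$ and $b_h=b+O(\gamma)$. After normalizing, we obtain uniformly over $y\in N'$
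$$\Pr(x_{h+1}=y\mid U,x_1,\dots,x_h)=\big(1+O(\gamma)+o(1)\big)\frac{p(U_y-U_{x_h})}{|N_t|}. \tag{8}$$

*Step 3: one block.* Fix a large integer $L$. After the prefix of each list, mark $\lfloor\gamma k/(2L)\rfloor$ consecutive blocks of length $2L$. For a block $(y_1,\dots,y_{2L})$ preceded by the item $y_0$, put
$$Y=\sum_{d=1}^L\operatorname{Im}\big(z_{y_{L+d}}\,\bar z_{y_L}\big).$$

By (8), the law of the block given all earlier entries is within $O_L(\gamma)+o(1)$, in $\ell^1$, of the weights
$$|N_t|^{-2L}\prod_{i=1}^{2L}p(U_{y_i}-U_{y_{i-1}})\qquad\text{on }N_t^{2L}.$$
In term $d$ of $Y$, replace the sums over all items other than $y_L$ and $y_{L+d}$ by integrals. This costs $o(1)$, since $N_t$ has discrepancy $o(1)$ and $p$ has bounded variation. Thus the conditional mean of $Y$ is
$$\frac1{|N_t|^2}\sum_{x,y\in N_t}p^{*L}(U_x-U_{y_0})\sum_{d=1}^Lp^{*d}(U_y-U_x)\operatorname{Im}(z_y\bar z_x)+O_L(\gamma)+o(1).$$

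By (4), replacing $p^{*L}$ by $1$ costs $O(L\rho^L)$. We may then subtract $1$ from each $p^{*d}$, because $\sum_{x,y\in N_t}\operatorname{Im}(z_y\bar z_x)=0$. Away from the integers,
$$\sum_{d\ge1}(p^{*d}-1)=\frac b2\operatorname{saw}.$$
Indeed, the series converges uniformly by (4), both sides have mean zero, and both are continuous away from the integers. Their other Fourier coefficients agree by (7), since
$$\sum_{d\ge1}\Big(\frac b{b-2\pi\mathrm i\ell}\Big)^d=\frac{\mathrm ib}{2\pi\ell}.$$
The terms with $x=y$ vanish. Therefore, uniformly in $z$ and in the past,
$$\mathbb E[Y\mid\text{past}]=\frac b2\Phi_t(z)+O(L\rho^L)+O_L(\gamma)+o(1).$$

*Step 4: concentration.* Let $\Psi(z)$ be $2/b$ times the average of $Y$ over all blocks of all lists. Choose $L$ large, and then $\gamma$ small, so that the error in the last display is at most $b\zeta/4$ for large $n$. The same average of the conditional means is then within $\zeta/2$ of $\Phi(z)$.

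There are $T\lfloor\gamma k/(2L)\rfloor=\Omega(n)$ blocks, and $|Y|\le L$. The lists are independent given $U$, so we may reveal the blocks one at a time, list after list. The Azuma–Hoeffding inequality bounds the probability of a further deviation of $\zeta/2$ by $2e^{-c_1n}$, for some $c_1>0$. $\square$
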